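# Sharp Data Rates for Boundary Stabilization of Stop-and-go Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much information about the traffic state a boundary controller needs in order to stabilize congested flow. The flow obeys the nonlinear Aw-Rascle-Zhang (ARZ) model. Perturbations have small amplitude, but may contain shocks and have arbitrarily large total variation. The goal is exponential decay at a prescribed rate down to a residual $\varepsilon$. The answer depends on an explicit number $\Gamma$, the weighted gain of a short wave over one round trip of the road. If $\Gamma<1$, the critical bit rate is a finite sum over open-loop eigenvalues, and no measurement is needed when the sum is empty. If $\Gamma>1$, no finite bit rate suffices for the linearized model. The nonlinear model can nevertheless be stabilized, and its optimal bit rate has order exactly $1/\varepsilon$. The reason is that shocks remove the errors that a digital controller cannot resolve. In particular, backstepping with neural operator gains tolerates sampling and delay with a proportional residual, even where arbitrarily small delays destabilize the linearized loop.

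## 1 Introduction

Stop-and-go waves on congested freeways are commonly described by the ARZ model (Aw and Rascle, 2000; Zhang, 2002), and speed limits or ramp meters act on them from the end of the road. Yu and Krstic (2019) designed backstepping controllers for the linearized model. Zhang, Zhong and Yu (2023, 2024) replaced the design computations by a neural operator (NO) in two ways. Their first scheme learns the gain kernels and feeds back the whole state at every instant. Their second maps a characteristic speed directly to the signal $U(t)$ and measures nothing. A real controller lies between these extremes, which raises the question of how much it has to know.

For ordinary differential equations, the data-rate theorem gives the local answer in terms of the eigenvalues of the linearization (Tatikonda and Mitter, 2004; Nair et al., 2004; Colonius, 2012). Hyperbolic systems can have infinitely many unstable eigenvalues, and linear theory is then discouraging (Datko et al., 1986; Logemann et al., 1996). Let $g$ be the round-trip reflection gain of a linear $2\times2$ system. Auriol et al. (2018) showed that arbitrarily small delays destabilize the backstepping loop if $|g|>1/2$, and that no linear time-invariant feedback is delay-robust if $|g|>1$. Bastin et al. (2023) recovered robustness in an example by adding diffusion.

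Sampled or quantized boundary control has been studied for linear equations (Karafyllis and Krstic, 2017; Tanwani et al., 2017) and for quasilinear solutions without shocks (Strecker et al., 2021). The stability results of Coron et al. (2017) and Bastin et al. (2026) allow shocks but require boundary conditions that contract. To our knowledge, no data-rate theorem is known for nonlinear conservation laws.

**Contributions.** We prove such a theorem for the ARZ model (Theorem 4). Its main ingredient shows that the nonlinearity itself overcomes the small-delay obstruction. For every value of $g$, backstepping with approximate gains, sampling period $h$ and delay $d$ leaves a residual $O(h+d)$ (Theorem 7). A matching lower bound for bit rate and sampling period holds for all controllers, and it also bounds the size of any DeepONet that outputs the control signal (Theorem 10).

The mechanism is the decay of N-waves (Lax, 1957). An implementation error of height $m$ and duration $h$ shrinks to height about $\sqrt{mh}$ while it crosses the road, and the map $m\mapsto C\sqrt{mh}$ has a fixed point of order $h$. The same nonlinear effect gives scalar conservation laws their Kolmogorov entropy of order $1/\varepsilon$ (De Lellis and Golse, 2005; Ancona et al., 2012).

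## 2 Background and main result for ARZ traffic control

The density $\rho$ and velocity $v$ on the road $0<x<L$ satisfy

$$\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t(\rho w)+\partial_x(\rho vw)=\rho G, \tag{1}$$

where

$$w=v+p(\rho)-v^\star-p(\rho^\star),\qquad G=\frac{V(\rho)-v}{\tau}.$$

The pressure $p$ and the fundamental diagram $V$ are smooth. At the equilibrium density $\rho^\star>0$ we assume $p'>0$, genuine nonlinearity $2p'+\rho^\star p''>0$, and congestion:

$$\lambda_1=v^\star=V(\rho^\star)>0,\qquad \lambda_2=\rho^\star p'(\rho^\star)-v^\star>0 .$$

Write $\tilde v=v-v^\star$, $z=(w,\tilde v)^\top$ and $q^\star=\rho^\star v^\star$. The boundary conditions are

$$(\rho v)(0,t)=q^\star,\qquad b(z(L,t))=U(t), \tag{2}$$

where $b(z)=\tilde v-\kappa w+O(|z|^2)$ is smooth. With $r=\lambda_2/\lambda_1$, control of the outlet speed, flow or density corresponds to $\kappa=0$, $-1/r$ or $1$, respectively.

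Put $c_1=-V'(\rho^\star)/(\tau p'(\rho^\star))$ and $c_2=c_1-1/\tau$. Linearizing gives

$$\begin{gathered}w_t+\lambda_1w_x=\tilde v_t-\lambda_2\tilde v_x=-c_1w+c_2\tilde v,\\ w(0,t)=-r\tilde v(0,t),\qquad \tilde v(L,t)=\kappa w(L,t)+U(t).\end{gathered} \tag{3}$$

For a desired decay rate $\nu>0$, the round-trip time, gain and weighted gain are

$$t_f=\frac L{\lambda_1}+\frac L{\lambda_2},\qquad g=-r\kappa\exp\Big(\frac{c_2L}{\lambda_2}-\frac{c_1L}{\lambda_1}\Big),\qquad \Gamma=|g|e^{\nu t_f}. \tag{4}$$

We write $\|\cdot\|$ for the $L^\infty(0,L)$ norm and $z(t)$ for $z(\cdot,t)$. Constants $C,c>0$ and $O(\cdot)$ terms depend only on the model unless stated otherwise. We fix a small $\delta_0>0$ that also depends only on the model.

**Definition 1.** An *entropy solution* on $[0,T]$ is a function $z\in BV((0,L)\times(0,T))\cap C([0,T];L^1)$ with $|z|\le\delta_0$ such that:

- (1) holds in distributions and (2) holds for the traces;
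- at $\mathcal H^1$-almost every jump point, $v$ is at least as large on the upstream side as on the downstream side.

The second requirement is Lax's shock condition. Our estimates hold for every entropy solution, so uniqueness is not needed.

**Lemma 2.** *There is $\delta_1>0$ with the following property. If $z_0\in BV(0,L)$ and $U\in BV(0,t_f)$ are bounded by $\delta_1$, then an entropy solution with $z(0)=z_0$ exists on $[0,t_f]$. Its profiles $z(t)$ and its trace $z(L,\cdot)$ have bounded variation.*

**Proof.** We use front tracking with fractional steps (Bressan, 2000; Dafermos, 2016). The Riemann problem with states $(w_l,v_l)$ and $(w_r,v_r)$ has middle state $(w_l,v_r)$. Thus a backward front changes only $v$ and a contact changes only $w$. The size of the change is the strength of the front. The conditions (2) can be solved as $w=b_0(\tilde v)$ and $\tilde v=b_L(w,U)$, with Lipschitz functions vanishing at the origin.

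Given $\eta>0$, approximate $z_0$ and $U$ by step functions and split rarefactions into fronts of strength at most $\eta$. At the times $j\eta$, replace $z$ by $z+\eta G(z)(1,1)^\top$. Fronts of different families cross without change of strength, backward fronts merge, and contacts do not meet. New fronts arise only at the times $j\eta$ and at the boundaries. Since crossing the road takes a fixed positive time, there are finitely many fronts and interactions.

For large $B$, give backward fronts the weight $\varphi_v=e^{B(L/2-x)}$ and contacts the weight $\varphi_w=e^{B(x-L/2)}$. Let $\Upsilon_1$ be the weighted sum of strengths plus $e^{BL}\,\mathrm{TV}(U;[t,t_f])$, and let

$$\Upsilon_2=\max\{\|\varphi_v\tilde v\|,\ \|\varphi_ww\|,\ e^{BL}\sup|U|\}.$$

Neither quantity increases at an interaction or at a boundary. Moreover, $\Upsilon_1$ drops by a fixed multiple of each jump of $z(L,\cdot)$ caused by a front or by $U$. Between events both grow at a bounded relative rate. A fractional step adds at most $C\eta(\Upsilon_1+\Upsilon_2)$ to $\Upsilon_1$ and $C\eta\Upsilon_2$ to $\Upsilon_2$. Hence $|z|\le C\delta_1\le\delta_0$, and the variations of $z(t)$ and $z(L,\cdot)$ are bounded uniformly in $\eta$.

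Helly's theorem gives a limit that solves (1), together with convergence of the boundary fluxes. The flux is locally injective because $\lambda_1\lambda_2\ne0$, so (2) holds. Rarefaction fronts produce $O(\eta^2)$ entropy in total. The limit therefore satisfies the inequality for a strictly convex entropy, which for small jumps is Lax's condition. ∎

**Definition 3.** Fix $\nu,M,\delta>0$ and $\varepsilon\ge0$. A *controller* is any causal rule for choosing $U$. It may depend on the model and on a known amplitude bound $a\in(0,\delta]$.

The controller is *successful* if, for each $z_0\in BV$ with $\|z_0\|\le a$, the closed loop has an entropy solution for all $t\ge 0$ and every such solution satisfies

$$\|z(t)\|\le Mae^{-\nu t}+\varepsilon . \tag{5}$$

It has *rate $R$* if, for every $t$, these solutions involve at most $2^{Rt}$ different signals $U|_{[0,t]}$. We denote by $R(\varepsilon)$ the infimum of the numbers $R$ such that a successful controller of rate $R$ exists for every $a\in(0,\delta]$.

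A controller that sends $R$ bits per unit time to the actuator has rate $R$. A law that ignores the state has rate $0$. Our main result is the following.

**Theorem 4.** *Fix $\nu>0$.*

*(i) Let $\Gamma>1$. There are $M,\delta,C$ such that $R(\varepsilon)\le C/\varepsilon$ for all small $\varepsilon>0$. For every $M,\delta$ there is $c>0$ such that $R(\varepsilon)\ge c/\varepsilon$ for all small $\varepsilon>0$. For the linearized system (3), the corresponding rate is infinite for every $M,\delta$ and all small $\varepsilon$.*

*(ii) Let $\Gamma<1$. Then (3) with $U=0$ has finitely many eigenvalues $\sigma_1,\dots,\sigma_D$ in $\operatorname{Re}\sigma\ge-\nu$, counted with multiplicity. Put*

$$R_\nu=\frac1{\ln2}\sum_{i=1}^D(\operatorname{Re}\sigma_i+\nu).$$

*For every $R>R_\nu$ there are $M,\delta$ with $R(0)\le R$. For every $M,\delta$ we have $\liminf_{\varepsilon\to0}R(\varepsilon)\ge R_\nu$. If $D=0$, then $U\equiv0$ is successful with $\varepsilon=0$ for suitable $M,\delta$.*

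Part (i) is proved in Sections 4 and 5, and part (ii) in Section 6.

## 3 Backstepping transformation for solutions with shocks

Define $E_1=e^{c_1x/\lambda_1}$, $E_2=e^{c_2x/\lambda_2}$, $E=\operatorname{diag}(E_1,E_2)$ and

$$\Lambda=\begin{pmatrix}\lambda_1&0\\0&-\lambda_2\end{pmatrix},\qquad \Sigma(x)=\begin{pmatrix}0&c_2E_1/E_2\\-c_1E_2/E_1&0\end{pmatrix}.$$

Since $r\ne0$, Theorems A.1 and A.2 of Coron et al. (2013) provide a $C^1$ matrix kernel $K$ on $0\le\xi\le x\le L$ with

$$\Lambda K_x+K_\xi\Lambda+K\Sigma(\xi)=0,\quad \Lambda K(x,x)-K(x,x)\Lambda=\Sigma(x),\quad K(x,0)\Lambda\binom{-r}{1}=0 .$$

The associated Volterra transformation has an inverse of the same form with a continuous kernel. To handle shocks, we apply it to the conserved quantities:

$$Y=E\binom{\rho w/\rho^\star}{\rho w/\rho^\star-p'(\rho^\star)(\rho-\rho^\star)},\qquad I=\int_0^xK(x,\xi)Y(\xi,t)\,d\xi,\qquad \binom\alpha\beta=Y-I .$$

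In (6)–(10), $m$ is any bound for $\|z(t)\|$. We have $Y=Ez+O(m^2)$, and (1) becomes

$$Y_t+\big(\Lambda Y+O(m^2)\big)_x=\Sigma Y+O(m^2), \tag{6}$$

where both remainders are smooth functions of $(x,z)$. The inlet condition gives $Y(0,t)=(-r,1)^\top\tilde v(0,t)+O(m^2)$. Integrating (6) by parts against $K$ shows that $I$ is Lipschitz, with

$$|I|+|I_x|+|I_t|\le Cm,\qquad I_t+\Lambda I_x=\Sigma Y+O(m^2). \tag{7}$$

Let $k(\xi)$ be the second row of $K(L,\xi)E(\xi)/E_2(L)$. The backstepping law is

$$U_{bs}(t)=-\kappa w(L,t)+\int_0^Lk(\xi)z(\xi,t)\,d\xi, \tag{8}$$

and the boundary conditions read

$$\alpha(0,t)=-r\beta(0,t)+O(m^2),\qquad u(t):=\beta(L,t)=E_2(L)(U-U_{bs})+O(m^2). \tag{9}$$

By invertibility, $\|z\|$ and $\|(\alpha,\beta)\|$ are comparable, and

$$\mathcal N(t):=\|w(t)\|+\|z(t)\|_{L^1}\le C\big(\|\alpha(\cdot,t)\|+\|\beta(\cdot,t)\|_{L^1}+m^2\big). \tag{10}$$

We label each vehicle by its entry time,

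$$\theta(x,t)=t-\frac1{q^\star}\int_0^x\rho(\xi,t)\,d\xi=t-\frac x{\lambda_1}+O(m).$$

Part (c) of the next lemma is the key estimate. It bounds $\beta$ pointwise by *averages* of its boundary values, which is impossible for linear transport.

**Lemma 5.** *Let $z$ be an entropy solution on $[0,T]$ with $|z|\le m$, where $0<m\le\delta_0$. Put $\bar u(s)=|u(s)|$ for $s>0$ and $\bar u(s)=\|\beta(\cdot,0)\|$ for $s\le0$. The following hold for almost every $(x,t)$.*

*(a) If $\theta=\theta(x,t)>0$, then $|\alpha(x,t)|\le r|\beta(0,\theta)|+Cm^2$. Otherwise $|\alpha(x,t)|\le\|\alpha(\cdot,0)\|+Cm^2$.*

*(b) $|\beta(x,t)|\le\operatorname{ess\,sup}\{\bar u(s): s<t,\ |s-t+(L-x)/\lambda_2|\le Cm\}+Cm^2$.*

*(c) If $t\ge2t_f$, then for every $\ell\in(0,t_f]$,*

$$|\beta(x,t)|\le\sup_{0\le s\le t-\ell}\Big|\frac1\ell\int_s^{s+\ell}u\Big|+Cm^2+\frac{C\ell}{L-x}.$$

*For almost every $t$, (a) also holds at $x=L$, and (b) and (c) hold at $x=0$.*

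**Proof.** *Step 1: vehicle coordinates.* Since $\theta_t=\rho v/q^\star$ and $\theta_x=-\rho/q^\star$, the map $(x,t)\mapsto(x,\theta)$ is bi-Lipschitz. Write its inverse as $t=\mathsf T(x,\theta)$. This is the passage-time representation of Laval and Leclercq (2013).

Let $\zeta=1/v$ and define $\Phi$ by $q^\star/\rho=\Phi(v-w)$. Changing variables in the weak form of (1) gives

$$\mathsf T_x=\zeta,\qquad \mathsf T_\theta=H(\zeta,w):=\zeta\,\Phi(1/\zeta-w),\qquad w_x=S(\zeta,w):=\zeta G . \tag{11}$$

The assumptions on $p$ say that $\Phi'>0$ and $\Phi''>0$, and direct computation yields

$$H_{\zeta\zeta}=\Phi''/\zeta^3\ge c,\qquad H-\zeta H_\zeta=\Phi',\qquad H_w=-\zeta\Phi'. \tag{12}$$

At equilibrium, $H=1$ and $H_\zeta=\mu:=L/t_f<\lambda_1$.

For almost every $\theta$, the function $w(\cdot,\theta)$ is Lipschitz with constant $Cm$. By the slicing theorem for $BV$ functions (Ambrosio et al., 2000, Theorem 3.108), $\zeta(\cdot,\theta)$ has bounded variation, and its one-sided limits are the traces of $\zeta$. Vehicles cross shocks from upstream to downstream, so $\zeta(\cdot,\theta)$ jumps only upward.

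Along a vehicle, (7) and (11) give $\partial_x(E_1w-I_1)=O(m^2)$. Together with (9), this proves (a).

Along any Lipschitz curve $x=\chi(\theta)$ inside the domain we have, for both one-sided limits $\zeta^\pm$,

$$\frac d{d\theta}\mathsf T(\chi,\theta)=H(\zeta^\pm,w)+\chi'\zeta^\pm\quad\text{a.e.} \tag{13}$$

Indeed, the chain rule holds along almost every translate $\chi+y$. Integrate it in $\theta$ and let $y\to0^\pm$.

*Step 2: a characteristic without shocks.* Steps 2 and 3 adapt the generalized characteristics of Dafermos (1977). Fix an interior point $(\bar x,\bar\theta)$ such that the slice $\zeta(\cdot,\bar\theta)$ is as above and is continuous at $\bar x$. Almost every point qualifies.

The speed $\mathcal A=-H_\zeta(\zeta,w)$ jumps only downward in $x$. Consider the inclusion

$$\chi'\in[\mathcal A(\chi+,\theta),\mathcal A(\chi-,\theta)],\qquad \chi(\bar\theta)=\bar x .$$

Its right side is bounded, convex, measurable in $\theta$ and upper semicontinuous in $\chi$. It therefore has a minimal solution $\chi$ for $\theta\le\bar\theta$ (Filippov, 1988). We follow $\chi$ back until it meets the union $\Pi$ of the initial segment and the outlet.

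We claim that $\chi'=\mathcal A(\chi-,\theta)$ almost everywhere. Otherwise there are $\eta>0$ and a set $\mathcal J$ of positive measure such that $\mathcal A(x\pm,\theta)\ge\chi'(\theta)+\eta$ whenever $\theta\in\mathcal J$ and $\chi(\theta)-\eta<x<\chi(\theta)$. Take a density point $\theta_1$ of $\mathcal J$ and a nearby $\theta_2<\theta_1$. Start a forward solution at $\chi(\theta_2)-\eta(\theta_1-\theta_2)/2$. Its distance from $\chi$ decreases at rate at least $\eta$ on $\mathcal J$ and grows at a bounded rate elsewhere, so it meets $\chi$ before $\theta_1$. This contradicts minimality.

Subtracting the two versions of (13) now gives

$$H(\zeta^+,w)-H(\zeta^-,w)=H_\zeta(\zeta^-,w)(\zeta^+-\zeta^-).$$

By strict convexity, $\zeta^+=\zeta^-$ almost everywhere on $\chi$. Hats will denote values on $\chi$.

*Step 3: $\beta$ is nearly constant on $\chi$.* Uniform convexity and Young's inequality give, for any state $(\zeta,w)$ and any real $e$,

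$$H(\zeta,w)-\hat H+(\chi'+e)(\zeta-\hat\zeta)\ge\hat H_w\,(w-\hat w)-C\big(e^2+(w-\hat w)^2\big).$$

Apply this with $e=y'$ on a second Lipschitz curve $\chi+y$. By (11) and (13),

$$\frac d{d\theta}\int_\chi^{\chi+y}\zeta\,dx\ \ge\ y'\hat\zeta+\hat H_w\int_\chi^{\chi+y}S\,dx-C(y'^2+y^2). \tag{14}$$

Take $y$ constant and integrate between two values of $\theta$ for which $\zeta(\cdot,\theta)$ is continuous at $\chi(\theta)$. The value $\bar\theta$ is allowed. Dividing by $y$ and letting $y\to0^\pm$ gives two opposite inequalities. Hence $\hat\zeta$ agrees at these values with a Lipschitz function satisfying $\hat\zeta'=\hat H_w\hat S$.

By (12), this means that $d\hat v/dt=\hat G$ and $d\chi/dt=-\lambda_2+O(m)$. Therefore $\frac d{dt}(E_2\tilde v)=(\Sigma Y)_2+O(m^2)$ on $\chi$. The same formula holds for $dI_2/dt$, by (7) and the translation argument used for (13). Thus

$$\beta\ \text{ varies by at most } Cm^2 \text{ along }\chi . \tag{15}$$

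*Step 4: values on $\chi$ are close to averages.* Let $\theta_0<\bar\theta$ be such that the segment $[\chi-\mu\ell,\chi+\mu\ell]\times\{\theta_0\}$ lies in the closed domain. Suppose that $\ell\le c(\bar\theta-\theta_0)$ with $c$ small, and set

$$y=\pm\mu\ell\,\frac{\bar\theta-\theta}{\bar\theta-\theta_0},\qquad Z(\theta)=\int_\chi^{\chi+y}(\zeta-\hat\zeta)\,dx .$$

The curves $\chi+y$ have slope close to $-\mu$. Both $x$ and $t$ are monotone along them, so they stay in the domain.

Between $\chi$ and $\chi+y$ we have $S-\hat S=S_\zeta^\star(\zeta-\hat\zeta)+O(|y|+m^2)$, where a star denotes the equilibrium value. Hence (14) gives

$$Z'\ge\hat H_wS_\zeta^\star Z-C\big(y'^2+y^2+m^2|y|\big).$$

Since $Z(\bar\theta)=0$ and $\bar\theta-\theta_0\le C$, Gronwall's inequality gives $Z(\theta_0)\le C\ell\mathcal E$, where $\mathcal E=\ell/(\bar\theta-\theta_0)+m^2$. Using both signs of $y$, we obtain at $\theta=\theta_0$

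$$\frac1{\mu\ell}\int_\chi^{\chi+\mu\ell}\zeta\,dx-C\mathcal E\ \le\ \hat\zeta\ \le\ \frac1{\mu\ell}\int_{\chi-\mu\ell}^{\chi}\zeta\,dx+C\mathcal E . \tag{16}$$

*Step 5: transfer to the boundary.* Choose $\theta_0$ so that the segment lies within $O(\ell)$ of the point where $\chi$ meets $\Pi$. Slide either half of the segment along the lines $x+\mu\theta=\text{const}$ until it lies on $\Pi$. It sweeps a region of diameter $O(\ell)$. It lands on an arc along which $x+\mu\theta$ is monotone, because $\mu<\lambda_1$.

Integrate the exact differential

$$d(\mathsf T-\theta-\zeta^\star x)=(\zeta-\zeta^\star)\,d(x+\mu\theta)+\big(H_w^\star w+O(m^2)\big)\,d\theta$$

around this region. Since $|w_x|\le Cm$, we have $\oint w\,d\theta=O(m\ell^2)$. So the mean of $\zeta$ over the half segment equals its mean over the arc with respect to $d(x+\mu\theta)$, up to $O(\mathcal E)$.

Now $\beta=-\lambda_1^2E_2(\zeta-\zeta^\star)-I_2+O(m^2)$, and $E_2$ and $I_2$ are Lipschitz. By (15) and (16), $|\beta|$ at $(\bar x,\bar\theta)$ is at most $C\mathcal E$ plus the larger of the absolute values of the two arc means of $\beta$.

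Letting $\ell\to0$ shrinks the arcs to the foot of $\chi$ and proves (b). For (c) we may assume $\ell\le c(L-\bar x)$, since otherwise the last term in (c) already exceeds $|\beta|$. Choose $\chi(\theta_0)=L-\mu\ell$, so that $\bar\theta-\theta_0$ is comparable to $L-\bar x$. Both arcs lie on the outlet and have length $\ell$ in $\theta$. There $d\theta=(1+O(m))\,dt$, so their means are time averages of $u$ over intervals of length $\ell$, up to $O(m^2)$. This proves (c). The bounds at $x=0$ follow by taking traces. ∎

We also need a growth bound that does not depend on the sampling period. Let $A_0=1+|\kappa|+\|k\|$.

**Lemma 6.** *If an entropy solution satisfies $|U(t)|\le A_0\sup_{s\le t}\mathcal N(s)+\eta$ on $[0,T]$, then $\|z(t)\|\le C_T(\|z_0\|+\eta)$ on $[0,T]$.*

**Proof.** Let $m$ be the amplitude on a short interval $[0,t_1]$. By Lemma 5(b), $|\beta|\le C(\|z_0\|+m^2)$ except within distance $C(t_1+m)$ of the outlet. By (a), the same bound holds for $\alpha$ everywhere. Hence (10) gives $\mathcal N\le C(\|z_0\|+t_1m+m^2)$. Then (9) and (b) give

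$$m\le C(\|z_0\|+\eta+t_1m+m^2).$$

The last two terms are absorbed when $t_1$ and $\delta_0$ are small. Iterate, including the past values of $\mathcal N$ in $\eta$. ∎

## 4 NO-approximated gains with sampling, delay and quantization

Let $\hat\kappa$ and $\hat k$ approximate the gains in (8), for example as outputs of a neural operator. As in Vazquez and Krstic (2024), only the gains need to be accurate, and no derivatives are involved. Put

$$\hat U(t)=-\hat\kappa w(L,t)+\int_0^L\hat k(\xi)z(\xi,t)\,d\xi,$$

with $\hat U=0$ for $t<0$. For a sampling period $h>0$ and a delay $d\ge0$, the applied input is

$$U(t)=\frac1h\int_{(j-1)h}^{jh}\hat U(s-d)\,ds+e_j,\qquad jh\le t<(j+1)h, \tag{17}$$

where $e_j$ is any error determined by time $jh$. For $h=0$ we read (17) as the pure delay $U(t)=\hat U(t-d)$. The following result holds for every value of $g$.

**Theorem 7.** *For every $\nu>0$ there are $\gamma,\delta,M>0$ with the following property. Suppose that*

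$$|\hat\kappa-\kappa|+\|\hat k-k\|\le\gamma,\qquad 0<h+d\le\delta,\qquad |e_j|\le\eta_1e^{-\nu jh}+\eta_2,$$

*with $\eta_1,\eta_2\in[0,\delta]$. Then for each $z_0\in BV$ with $\|z_0\|\le\delta$, the closed loop (1), (2), (17) has a global entropy solution, and every entropy solution satisfies*

$$\|z(t)\|\le M(\|z_0\|+\eta_1)e^{-\nu t}+M(h+d+\eta_2). \tag{18}$$

**Proof.** Take $\gamma\le1$ small and $\delta\le t_f/2$. Consider a time window of length $10t_f$ and measure time from its start. Let $m>0$ be the amplitude of $z$ on the window, and suppose that $m\le\gamma$. Let $\eta$ bound the errors $e_j$ there. The constants $C$ below do not depend on $\gamma$.

Averaging and delay preserve integrals except near the endpoints. For $s\ge t_f$ this gives

$$\Big|\int_s^{s+\ell}(U-\hat U)\Big|\le C(h+d)m+\eta\ell .$$

Also $|\hat U-U_{bs}|\le C\gamma m$. Choose

$$\ell=\gamma^2m,\qquad B=\gamma m+\gamma^{-2}(h+d)+\eta .$$

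By (9), all averages of $u$ over intervals of length $\ell$ in $[t_f,10t_f]$ are bounded by $CB$. Lemma 5(c) and the trivial bound $|\beta|\le Cm$ give, for $t\ge3t_f$,

$$|\beta(x,t)|\le CB+C\min\Big\{m,\frac{\gamma^2m}{L-x}\Big\}\le CB+\frac{C\gamma m}{\sqrt{L-x}} .$$

In particular, $|\beta(0,t)|+\|\beta(\cdot,t)\|_{L^1}\le CB$.

By Lemma 5(a) and (10), $\|\alpha\|+\mathcal N\le CB$ for $t\ge5t_f$. Therefore $|U|+|U_{bs}|+|u|\le CB$ for $t\ge6t_f$. Lemma 5(b) now bounds $\beta$ up to the outlet for $t\ge8t_f$. At the end of the window we thus have

$$\|z\|\le C\big(\gamma m+\gamma^{-2}(h+d)+\eta\big). \tag{19}$$

Fix $\gamma$ so that $C\gamma e^{10\nu t_f}\le1/2$, and let

$$\omega(t)=(\|z_0\|+\eta_1)e^{-\nu t}+h+d+\eta_2 .$$

Suppose that $|z|\le\gamma$ on $[0,T]$. Use Lemma 6 for $t\le10t_f$ and (19) afterwards. The quantity $Q=\sup_{[0,T]}\|z(t)\|/\omega(t)$ then satisfies $Q\le Q/2+C_\nu$, which is (18) on $[0,T]$ with $M=2C_\nu$.

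For small $\delta$, this estimate and Lemma 6 give $|z|\le\gamma$ on $[0,T+t_f]$. By induction, (18) holds for as long as the solution exists.

For existence, proceed in steps of length $h$, or of length $d$ when $h=0$. On each step $U$ is already known and has bounded variation. By (18), both $U$ and the current state are smaller than $\delta_1$, so Lemma 2 extends the solution. ∎

**Corollary 8.** *For every $\nu>0$ there are $M,\delta,C$ such that $R(\varepsilon)\le C/\varepsilon$ for all small $\varepsilon>0$.*

**Proof.** With $M$ from Theorem 7, take $d=0$ and $h=\varepsilon/(2M)$. Round the $j$th average in (17) to the nearest multiple of $\omega_j=ae^{-\nu jh}+h$. Then (18) holds with $\eta_1=a$ and $\eta_2=h$, which gives (5) with constant $2M$.

The $j$th average is at most $C_\nu\omega_j$ in absolute value. Each sample therefore takes at most $2C_\nu+3$ values, and $U=0$ on $[0,h)$. The rate is at most $\log_2(2C_\nu+3)/h$. ∎

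## 5 Lower bound for every control law

Following Auriol et al. (2018), we unfold the two transport equations into one delay line. Define

$$f(s,t)=\begin{cases}\beta(L-\lambda_2s,\,t),&0<s<L/\lambda_2,\\ -\,r^{-1}\alpha\big(\lambda_1(s-L/\lambda_2),\,t\big),&L/\lambda_2<s<t_f,\end{cases}$$

and write $\langle\psi,f\rangle=\int_0^{t_f}\psi f\,ds$. By the inverse transformation, there is a bounded function $n$ such that

$$J(t):=\kappa\frac{E_2(L)}{E_1(L)}I_1(L,t)-I_2(L,t)=\langle n,f(\cdot,t)\rangle .$$

Let $m=\|z(t)\|$. By (7), $|J'|\le Cm$. From (2), (6) and (7),

$$f_t+\big(f+O(m^2)\big)_s=O(m^2),\qquad u=f(0,t)=gf(t_f,t)+J+E_2(L)U+O(m^2). \tag{20}$$

The first equation holds on each of the two subintervals, and by (9) the traces at their junction differ by $O(m^2)$. For the linearized system, all these remainders vanish.

**Lemma 9.** *If $\psi(s,t)$ is Lipschitz and $\psi(t_f,t)=g\psi(0,t)$, then*

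$$\frac d{dt}\langle\psi,f\rangle=\langle\psi_t+\psi_s,f\rangle+\psi(0,t)\big(J+E_2(L)U\big)+O\big(m^2\|\psi(\cdot,t)\|_{W^{1,\infty}}\big).$$

**Proof.** Integrate (20) by parts on both subintervals. The boundary terms add up to $\psi(0,t)\,(f(0,t)-gf(t_f,t))$ and a remainder of the stated size. ∎

**Theorem 10.** *Let $\Gamma>1$ and fix $M,\delta$. There are $T,c>0$ and $K_0\ge1$ such that the following holds for all small $\varepsilon>0$. Every successful controller for $a=K_0\varepsilon$ produces at least $e^{c/\varepsilon}$ signals on $[0,T]$, and these span a space of dimension at least $c/\varepsilon$. For the linearized system, both the number and the dimension are infinite.*

**Proof.** Let $c_0>0$ be small, depending only on the model. Choose $j$ with $M\Gamma^{-j}\le c_0$ and set $T=jt_f$. Then choose $K_0\ge1$ with $|g|^{-j}\le c_0K_0$. By (5),

$$|g|^{-j}\|z(T)\|\le2c_0a,\qquad |z|\le(M+1)a . \tag{21}$$

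Constants $C',c'$ may depend on $M$, $T$ and $K_0$.

Divide $(0,L/\lambda_2)$ into $N$ equal intervals. Let $\phi_i$ be one full period of a sine on the $i$th interval and zero elsewhere. For $\varsigma\in\{\pm1\}^N$, take the initial state

$$w_0=0,\qquad \tilde v_0(L-\lambda_2s)=a\sum_i\varsigma_i\phi_i(s).$$

A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. We can therefore select at least $e^{N/8}$ sign vectors that differ pairwise in at least $N/4$ places.

Take two selected vectors $\varsigma,\varsigma'$, with closed-loop solutions $f,f'$ and signals $U,U'$. Put $\Psi=\frac12\sum_i(\varsigma_i-\varsigma_i')\phi_i$ on $[0,t_f]$. Each $\phi_i$ has mean zero and $I$ is Lipschitz, so

$$\langle\Psi,(f-f')(\cdot,0)\rangle\ge c_*a-C(a/N+a^2),$$

where $c_*>0$ depends only on the model.

Extend $\Psi$ to the left by $\Psi(s-t_f)=\Psi(s)/g$, and apply Lemma 9 with $\psi=\Psi(s-t)$:

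$$\langle\Psi,f(\cdot,0)\rangle+E_2(L)\int_0^T\Psi(-t)U\,dt=g^{-j}\langle\Psi,f(\cdot,T)\rangle-\int_0^T\Psi(-t)J\,dt+O(C'a^2N).$$

By (21), the first term on the right is at most $Cc_0a$ in absolute value. The second is at most $C'a/N$, because $J$ is Lipschitz and the pieces of $\Psi$ have mean zero. Subtracting the identities for the two solutions gives

$$C'\|U-U'\|_{L^1(0,T)}\ge a\big(c_*-Cc_0-C'/N-C'aN\big). \tag{22}$$

Fix $c_0$ with $Cc_0\le c_*/4$, and take $N=\lfloor c_*/(4C'a)\rfloor$. For small $\varepsilon$, the selected signals are then pairwise $c'a$ apart in $L^1(0,T)$. This proves the bound on their number.

By (2) and (21), the signals lie in a ball of radius $C'a$. If their span has dimension $p_0$, a volume comparison gives $e^{N/8}\le(1+2C'/c')^{p_0}$, and hence $p_0\ge c/\varepsilon$.

For the linearized system the term $C'aN$ is absent from (22), so $N$ can be arbitrarily large. ∎

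Corollary 8 and Theorem 10 prove Theorem 4(i). The dimension bound has two further consequences when $\Gamma>1$.

- A DeepONet that outputs $U|_{[0,T]}$ as a combination of trunk functions needs at least $c/\varepsilon$ of them, whatever its branch network observes.
- An input that is held constant over periods of length $h$ requires $h\le C\varepsilon$. The residual $O(h)$ in (18) is therefore optimal.

## 6 Finite rates and state-free control laws

In this section $\Gamma<1$, and constants may depend on $\nu$. By (20), the open-loop eigenvalues of (3) are the zeros of

$$\Delta(\sigma)=1-ge^{-\sigma t_f}-\int_0^{t_f}n(s)e^{-\sigma s}\,ds .$$

In $\operatorname{Re}\sigma\ge-\nu$, the second term has modulus at most $\Gamma$ and the third tends to zero at infinity. So there are finitely many zeros in this half-plane. Let $P$ be the real monic polynomial of degree $D$ with these zeros.

If $D\ge1$, let $F$ vanish for $s<0$ and solve

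$$P(d/ds)F=\boldsymbol\delta_0-g\boldsymbol\delta_{t_f}-n\mathbf 1_{(0,t_f)},$$

where $\boldsymbol\delta$ denotes a Dirac mass. For $s>t_f$, the function $F$ is an exponential polynomial. It vanishes there because the Laplace transform $\Delta/P$ is entire.

The functions $\psi_i=F^{(i)}$, $0\le i<D$, are Lipschitz on $(0,t_f)$. They are linearly independent, since they vanish to different orders at $0$. Their endpoint values are zero, except for $\psi_{D-1}(0)=1$ and $\psi_{D-1}(t_f)=g$. By Lemma 9, the vector $X=(\langle\psi_i,f\rangle)_{i<D}$ satisfies

$$X'=AX+\mathbf b\,U+O(\|z(t)\|^2), \tag{23}$$

where $A$ is the companion matrix of $P$ and $\mathbf b=E_2(L)(0,\dots,0,1)^\top$. This pair is controllable. If $D=0$, put $X=0$.

For a function on $[0,T]$, write $[y]=\operatorname{ess\,sup}_t e^{\nu t}|y(t)|$, using $\|z(t)\|$ when $y=z$.

**Lemma 11.** *There are $C,\delta_2>0$, independent of $T$, such that every entropy solution on $[0,T]$ with $|z|\le\delta_2$ satisfies*

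$$[z]\le C\big(\|z_0\|+[X]+[U]\big).$$

**Proof.** Lemma 6 covers $t\le3t_f$. For later $t$, let $m$ be the amplitude on $[t-3t_f,t]$, so that $e^{\nu t}m^2\le C\delta_2[z]$. Lemma 5(a,b) and (20) give

$$[u]\le\Gamma e^{C\delta_2}[u]+C\big(\|z_0\|+[U]+[J]+\delta_2[z]\big),$$

$$[z]\le C\big([u]+\|z_0\|+[U]+\delta_2[z]\big).$$

Since $\Gamma<1$, for small $\delta_2$ we obtain

$$[z]\le C\big(\|z_0\|+[U]+[J]\big). \tag{24}$$

To estimate $J$, write $(\sigma+\nu+1)^D-P(\sigma)=\sum_{i<D}q_i\sigma^i$. Set $n_1=n-\sum_iq_i\psi_i$ and $J_1=\langle n_1,f\rangle=J-q\cdot X$. Replacing $n$ by $n_1$ turns $\Delta$ into

$$\Delta_1=\Delta\,(\sigma+\nu+1)^D/P,$$

which has no zeros in $\operatorname{Re}\sigma\ge-\nu$.

Consider the operator $\mathcal Ly=y-gy(\cdot-t_f)-n_1*y$ on functions extended by zero to $t<0$. Its first two terms can be inverted in the norm $[\cdot]$ by a Neumann series. What remains is the identity minus convolution with a kernel in $L^1(e^{\nu t}dt)$, with nonvanishing symbol $\Delta_1/(1-ge^{-\sigma t_f})$. By the Paley–Wiener theorem (Gripenberg et al., 1990, Theorem 2.4.1), such a kernel has a resolvent in $L^1(e^{\nu t}dt)$. Hence $[y]\le C[\mathcal Ly]$.

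Let $\varphi$ be a smooth probability density supported in $(0,\gamma)$, with $\gamma<t_f$. Convolve the first equation of (20) with $\varphi$ in time and integrate along the lines $t-s=\text{const}$. The derivative of the remainder falls on $\varphi$, and we get

$$(\varphi*f)(s,t)=(\varphi*u)(t-s)+O(C_\gamma m^2),\qquad t\ge3t_f .$$

The second equation of (20) then gives

$$\mathcal L(\varphi*u)=\varphi*\big(q\cdot X+E_2(L)U\big)+O(C_\gamma m^2),\qquad t\ge3t_f .$$

Using Lemma 6 for earlier times, we conclude that

$$[\varphi*u]\le C\big(\|z_0\|+[X]+[U]\big)+C_\gamma\delta_2[z].$$

Finally, $|J_1'|\le Cm$ by (2), (7) and (23). Therefore, for $t\ge3t_f$,

$$J_1=\varphi*J_1+O(\gamma m)=n_1*\varphi*u+O(\gamma m+C_\gamma m^2).$$

Insert these bounds into (24). Choosing first $\gamma$ and then $\delta_2$ small absorbs the terms that contain $[z]$. ∎

**Proof of Theorem 4(ii).** *Sufficiency.* If $D=0$, take $U=0$. Lemma 11 gives $[z]\le C\|z_0\|$ while $|z|\le\delta_2$. For small data, Lemmas 2 and 6 extend the solution and this bound in steps of length $t_f$.

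Let $D\ge1$ and $R>R_\nu$. The matrix $e^{(A+\nu)T}$ has determinant $2^{R_\nu T}$, and its inverse grows at most polynomially in $T$. For a large fixed $T$, its image of the unit ball is therefore covered by at most $2^{RT}$ balls of radius $1/2$.

Apply $U=0$ on $[0,T)$. By Lemma 6, $|X(T)|\le a_1:=C_Ta$. Put $a_j=a_1e^{-\nu(j-1)T}$. Suppose inductively that $|X(iT)|\le a_i$ for $1\le i\le j$, and that $[z]\le Ma$ on $[0,jT]$.

Then $e^{AT}X(jT)$ lies within $a_{j+1}/2$ of one of at most $2^{RT}$ predetermined points $y$. On $[jT,(j+1)T)$, apply the minimum-energy input that steers $X'=AX+\mathbf bU$ from $0$ to $-y$. This input is smooth and bounded by $C_Ta_j$.

For small $a$, Lemmas 2 and 6 extend the solution to time $(j+1)T$, with amplitude $m\le C_T(M+1)a$. By (23), on $[0,(j+1)T]$ we have

$$[X]+[U]\le C_T\big(a+m[z]\big).$$

Lemma 11 then gives $[z]\le Ma$, provided that $M$ is large and $\delta$ is small, both independently of $j$. The remainder in (23) changes $X((j+1)T)$ by at most $C_TM^2a^2e^{-2\nu jT}$, which is at most $a_{j+1}/2$ for small $\delta$. This closes the induction. At most $2^{RT\lfloor t/T\rfloor}$ signals occur on $[0,t]$, so the rate is $R$.

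*Necessity.* We may assume $D\ge1$. Fix $T$, set $a=\varepsilon e^{\nu T}$ with $\varepsilon$ small, and take a successful controller of rate $R$. Choosing $f(\cdot,0)$ in the span of the $\psi_i$ shows that the vectors $X(0)$ of admissible initial states fill a ball of radius $ca$.

By (5), $|X(T)|\le C(M+1)ae^{-\nu T}$. Suppose that two initial states, with vectors $X$ and $\tilde X$, receive the same signal on $[0,T]$. For small $\varepsilon$, (23) gives

$$\big|e^{AT}\big(X(0)-\tilde X(0)\big)\big|\le C(M+1)ae^{-\nu T}+C_{T,M}a^2\le C_Mae^{-\nu T}.$$

The vectors $X(0)$ served by one signal thus lie in a set of volume at most $C_Ma^D2^{-R_\nu T}$. Covering the ball requires $2^{RT}\ge c_M2^{R_\nu T}$, with $c_M$ independent of $T$. Let $\varepsilon\to0$ and then $T\to\infty$. ∎

## 7 Examples

We use the parameters of Zhang, Zhong and Yu (2023): $V=v_f(1-\rho/\rho_m)$ and $p=v_f-V$, with $v_f=40$ m/s, $\rho_m=160$ veh/km, $L=500$ m and $\tau=60$ s. Then $c_1=1/\tau$ and $c_2=0$.

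*Speed limit.* Here $\kappa=0$, so $\Gamma=0$. Solving (3) shows that the eigenvalues are the roots of

$$\frac1{\tau\lambda_1}\int_0^L\exp\Big(-\frac x{\tau\lambda_1}-\frac{\sigma t_fx}L\Big)dx=1 .$$

The left side is less than $1$ at $\sigma=0$. Hence there is one real root $-\nu_0<0$, and no root lies to its right. For $\rho^\star=120$ veh/km, $\nu_0\approx0.016\ \mathrm s^{-1}$.

By Theorem 4(ii), $U\equiv0$ stabilizes the nonlinear model at every rate $\nu<\nu_0$. For $\nu>\nu_0$, no law of the form $\lambda_2\mapsto U(\cdot)$ achieves (5) with arbitrarily small residual. A state-free neural operator can thus be tuned to one initial state, but it cannot improve on the uncontrolled decay rate for all of them.

*Outlet density.* The outlet condition of Zhang, Zhong and Yu (2024) has $\kappa=1$, so $|g|=re^{-L/(\tau\lambda_1)}$. This is about $0.87$ at $120$ veh/km and $1.10$ at $130$ veh/km. At both densities, arbitrarily small delays destabilize the linearized backstepping loop, while Theorem 7 bounds their effect on the nonlinear model by $O(d)$. At the second density, Theorem 4(i) applies for every $\nu>0$.

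*Ramp metering.* For general $p$ and $V$, flow control gives $|g|=\exp(c_2L/\lambda_2-c_1L/\lambda_1)$. Upstream waves are amplified when $c_2>0$, which is the stop-and-go instability. If $c_2\lambda_1>c_1\lambda_2$, the $1/\varepsilon$ law holds for every road length and every decay rate.

## 8 Conclusion

We determined the information needed for local boundary stabilization of the nonlinear ARZ model. Below the threshold $\Gamma=1$, finitely many eigenvalues fix the critical bit rate. Above it, the linearization needs infinitely many bits, whereas the nonlinear model needs a rate of order $1/\varepsilon$, and sampled backstepping with learned gains attains that order.

At $\Gamma=1$ we have proved only the upper bound of Corollary 8, and the best constant in the $1/\varepsilon$ law remains unknown. The proof of Lemma 5 uses the fact that ARZ shocks preserve $w$. Extending it to systems without this property, such as the Saint-Venant equations, is a natural next problem.

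## References

- L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.
- F. Ancona, O. Glass, K. T. Nguyen. Lower compactness estimates for scalar balance laws. *Comm. Pure Appl. Math.* 65, 2012.
- J. Auriol, U. J. F. Aarsnes, P. Martin, F. Di Meglio. Delay-robust control design for two heterodirectional linear coupled hyperbolic PDEs. *IEEE Trans. Automat. Control* 63, 2018.
- A. Aw, M. Rascle. Resurrection of "second order" models of traffic flow. *SIAM J. Appl. Math.* 60, 2000.
- G. Bastin, J.-M. Coron, A. Hayat. Diffusion and robustness of boundary feedback stabilization of hyperbolic systems. *Math. Control Signals Systems* 35, 2023.
- G. Bastin, J.-M. Coron, A. Hayat. Global boundary stabilization of 1d systems of scalar conservation laws. arXiv:2604.05054, 2026.
- A. Bressan. *Hyperbolic Systems of Conservation Laws.* Oxford University Press, 2000.
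- F. Colonius. Minimal bit rates and entropy for exponential stabilization. *SIAM J. Control Optim.* 50, 2012.
- J.-M. Coron, S. Ervedoza, S. S. Ghoshal, O. Glass, V. Perrollaz. Dissipative boundary conditions for 2×2 hyperbolic systems of conservation laws for entropy solutions in BV. *J. Differential Equations* 262, 2017.
- J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin. Local exponential H² stabilization of a 2×2 quasilinear hyperbolic system using backstepping. *SIAM J. Control Optim.* 51, 2013.
- C. M. Dafermos. Generalized characteristics and the structure of solutions of hyperbolic conservation laws. *Indiana Univ. Math. J.* 26, 1977.
- C. M. Dafermos. *Hyperbolic Conservation Laws in Continuum Physics*, 4th ed. Springer, 2016.
- R. Datko, J. Lagnese, M. P. Polis. An example on the effect of time delays in boundary feedback stabilization of wave equations. *SIAM J. Control Optim.* 24, 1986.
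- C. De Lellis, F. Golse. A quantitative compactness estimate for scalar conservation laws. *Comm. Pure Appl. Math.* 58, 2005.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.
- G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations.* Cambridge University Press, 1990.
- I. Karafyllis, M. Krstic. Sampled-data boundary feedback control of 1-D hyperbolic PDEs with non-local terms. arXiv:1702.08661, 2017.
- J. A. Laval, L. Leclercq. The Hamilton–Jacobi partial differential equation and the three representations of traffic flow. *Transp. Res. B* 52, 2013.
- P. D. Lax. Hyperbolic systems of conservation laws II. *Comm. Pure Appl. Math.* 10, 1957.
- H. Logemann, R. Rebarber, G. Weiss. Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop. *SIAM J. Control Optim.* 34, 1996.
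- G. N. Nair, R. J. Evans, I. M. Y. Mareels, W. Moran. Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control* 49, 2004.
- T. Strecker, O. M. Aamo, M. Cantoni. Boundary feedback control of 2×2 quasilinear hyperbolic systems: predictive synthesis and robustness analysis. arXiv:2104.04581, 2021.
- A. Tanwani, C. Prieur, S. Tarbouriech. Disturbance-to-state stabilization and quantized control for linear hyperbolic systems. arXiv:1703.00302, 2017.
- S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control* 49, 2004.
- R. Vazquez, M. Krstic. Gain-only neural operators for PDE backstepping. arXiv:2403.19344, 2024.
- H. Yu, M. Krstic. Traffic congestion control for Aw–Rascle–Zhang model. *Automatica* 100, 2019.
- H. M. Zhang. A non-equilibrium traffic model devoid of gas-like behavior. *Transp. Res. B* 36, 2002.
- Y. Zhang, R. Zhong, H. Yu. Neural operators for boundary stabilization of stop-and-go traffic. arXiv:2312.10374, 2023.
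- Y. Zhang, R. Zhong, H. Yu. Mitigating stop-and-go traffic congestion with operator learning. arXiv:2411.05866, 2024.
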